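# Connected Utilitarian Welfare on Collections of Stars: 7/8 Is the Optimal FPT Approximation Ratio under PIH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the known algorithm for connected utilitarian welfare on a disjoint union of $k$ stars can be sped up by settling for an approximation. Bandopadhyay, Datta, Dey, Hota and Sahu solve the problem exactly in XP time and prove it W[2]-hard in $k$. We show that, for every $\varepsilon>0$, approximating the optimum within $7/8+\varepsilon$ is NP-hard, even for binary valuations. Under the Parameterized Inapproximability Hypothesis (PIH), this ratio cannot be reached in FPT time either.

The constant is the right one. For arbitrary nonnegative additive valuations we give a deterministic $7/8$-approximation with running time $2^{O(k\log k)}$ times a polynomial. Finally, for every fixed $\varepsilon>0$, we obtain the ratio $7/8-\varepsilon$ in polynomial time, up to an additive loss of $k$ times the largest value of an item. Thus, unless P = NP, $7/8$ is also the polynomial-time threshold when this loss is negligible, as it is in our hard instances.

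## 1 Introduction

In connected fair division, the goods are the vertices of a graph and every bundle must induce a connected subgraph [6]. A basic measure of efficiency is the sum of the agents' utilities. We consider the optimization version of the following problem.

**Definition 1 (Connected Utilitarian Graph Welfare).** The input is a graph $G=(V,E)$, a set $N$ of $n$ agents and additive valuations $u_a:V\to\mathbb Z_{\ge0}$. An *allocation* is a partition $(A_a)_{a\in N}$ of $V$ into connected, possibly empty, bundles. The goal is to maximize the *welfare* $\sum_a u_a(A_a)$. We write $\mathrm{OPT}$ for the maximum.

Bandopadhyay et al. [5] identify collections of stars as a boundary case. One star can be handled in polynomial time. For $k$ stars, they try all $O(n^k)$ choices of owners for the centers and compute a matching for each choice. They also prove W[2]-hardness in $k$. Their reduction has no constant gap, so it leaves room for an approximation scheme that avoids the enumeration. We determine how much welfare must be given up to avoid it.

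**Table 1.** Results for $k$ stars. Here $|I|$ is the input size, $U$ is the largest value of an item, and $\varepsilon>0$ is fixed.

| Running time | Welfare achieved | Ratio $7/8+\varepsilon$ |
|---|---|---|
| Polynomial | $(7/8-\varepsilon)\mathrm{OPT}-kU$ (Theorem 3) | NP-hard, even if $kU\le\varepsilon\,\mathrm{OPT}$ (Theorem 1) |
| FPT in $k$ | $(7/8)\,\mathrm{OPT}$ (Theorem 2) | Impossible under PIH (Theorem 1) |
| XP in $k$ | $\mathrm{OPT}$ [5] | Achievable [5] |

### 1.1 Our contributions

**Inapproximability.** We prove that it is NP-hard to distinguish binary instances in which every leaf can go to an agent who values it from those in which fewer than a $7/8+\varepsilon$ fraction can. Under PIH, the same gap is not fixed-parameter tractable in $k$.

The constant comes from one agent who values two leaves in different stars. If exactly one of the two center owners wants her leaf, both leaves are put to use. If each owner wants her leaf independently with probability $1/2$, the expected welfare drops from $2$ to $7/4$.

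**Parameterized by number of components.** We show that no instance is worse than this example, even with arbitrary weights. A deterministic FPT algorithm achieves the ratio $7/8$. Under PIH, therefore, a constant ratio $\rho$ is achievable in FPT time if and only if $\rho\le7/8$. For $0\le g<k$, an extra factor $n^g$ in the running time raises the ratio to $7/8+g/(8k)$.

The algorithm maintains several choices of center owners at once. It improves them by local search, with a potential that rewards each vertex for being wanted by its center owner in at least some of the choices.

**Polynomial time.** The same potential gives welfare $(7/8-\varepsilon)\mathrm{OPT}-kU$ in polynomial time for fixed $\varepsilon$. This matches the NP-hardness bound when $kU=o(\mathrm{OPT})$. We do not determine the polynomial-time threshold for unrestricted item values.

### 1.2 Related Work

Bouveret et al. [6] introduced the graph model and solved proportional division on a star by matching. For utilitarian welfare on a path or an interval, Aumann et al. [4] gave an approximation within a factor of about $8$. Arunachaleswaran et al. [3] improved the factor to $2+o(1)$ and proved APX-hardness in the interval setting. Kawase et al. [14] proved NP-hardness on paths for sparse binary valuations. For collections of stars, the closest results we know are the exact ones of [5].

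Our reduction uses the method of Lund and Yannakakis [16] and Feige [11], who attach set systems to the constraints of a two-prover or multi-prover game. Cohen-Addad et al. [10] and Manurangsi [17] used this method for parameterized coverage and clustering. Here the leaves of different stars are distinct goods, and the interaction passes through a matching.

The constant $7/8$ also occurs in vertex-weighted two-stage matching, where Pollner et al. [18] round a linear program so that vertex availabilities are negatively associated. In our problem one owner determines the values of all leaves of a star at once, so these can be arbitrarily correlated.

Local search guided by an auxiliary potential was used for submodular maximization by Filmus and Ward [12]. Buchbinder and Feldman [7] made it deterministic by maintaining several sets. We borrow this strategy, with a different potential and a different exchange inequality. We also use the substitutes property of the assignment problem [21], color coding [1], and the standard device of cutting alternating paths into short exchanges (see, e.g., [9]).

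## 2 Preliminaries

**Notations.** Let $G$ consist of $k$ stars with vertex sets $S_1,\dots,S_k$ and centers $c_1,\dots,c_k$. Let $L$ be the set of the other vertices, called leaves, and let $m=|V|$. We assume $n\ge k$, since otherwise no allocation exists. Put $U=\max_{a,v}u_a(v)$ and assume $U>0$. Any agent can be given any whole star, so $\mathrm{OPT}\ge U$. A $\rho$-approximation returns an allocation of welfare at least $\rho\,\mathrm{OPT}$. For vectors, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Allocations as matchings.** An *owner map* is a map $\sigma:[k]\to N\cup\{\bot\}$ in which no agent occurs twice. It is *complete* if $\bot$ does not occur. Define $p^\sigma\in\mathbb R^V_{\ge0}$ by $p^\sigma_v=u_{\sigma(j)}(v)$ for $v\in S_j$, where $u_\bot=0$. For $p\in\mathbb R^V_{\ge0}$ and a matching $M$ between agents and leaves, put
$$\operatorname{val}(p,M)=\sum_{(a,v)\in M}u_a(v)+\sum_{v\in V\text{ not covered by }M}p_v .$$

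A connected bundle without a center has at most one vertex. Hence allocations correspond to pairs $(\sigma,M)$ in which $\sigma$ is complete and $M$ uses no agent of $\sigma$. The welfare of such a pair is $\operatorname{val}(p^\sigma,M)$.

For $B\subseteq N$, let $W_B(p)$ be the maximum of $\operatorname{val}(p,M)$ over matchings between $B$ and $L$. It is computed by one maximum-weight matching with edge weights $u_a(v)-p_v$.

**Parameterized Complexity.** FPT time means $f(k)|I|^{O(1)}$ for a computable $f$. We use PIH [15] in its algorithmic form: there is a $\gamma>0$ such that no algorithm that is FPT in the number of variables distinguishes satisfiable 2-CSP instances from those in which every assignment violates at least a $\gamma$ fraction of the constraints. The constraint graph is simple and the alphabet is part of the input.

Guruswami et al. [13] derived PIH from the Exponential Time Hypothesis, a refutation of which has recently been announced (see the introduction of [22]). We assume PIH directly, and only for the parameterized lower bound.

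A *Label Cover* instance is a bipartite graph on $[k]$ with at least one edge, nonempty alphabets $\Sigma_1,\dots,\Sigma_k$, and a map $\pi_e:\Sigma_i\to\Sigma_j$ for every edge $e=(i,j)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(i))=\ell(j)$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

**Proposition 1.** *For every $\delta>0$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\delta$. Under PIH, no algorithm does so in FPT time with parameter $k$.*

*Proof.* The first statement is the PCP theorem [2] combined with parallel repetition [20].

For the second, take a 2-CSP instance with $\kappa$ variables in which every constraint has a satisfying pair. Join each constraint to its two variables. Label constraints by satisfying pairs and variables by values, and use the coordinate projections. The resulting instance has at most $\kappa^2$ vertices. Its value is $1$ in the yes-case and at most $1-\gamma/2$ in the no-case.

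By Rao's theorem [19], there is an $r$, depending only on $\gamma$ and $\delta$, such that the $r$-fold product of any such instance of value at most $1-\gamma/2$ has value at most $\delta$. The product preserves value $1$, has polynomial size, and has at most $\kappa^{2r}$ vertices. ∎

## 3 Inapproximability

**Theorem 1.** *Fix $\varepsilon>0$. Consider collections of $k$ stars with binary valuations and $k\le\varepsilon\,\mathrm{OPT}$. It is NP-hard to distinguish*
$$\mathrm{OPT}=|L|\qquad\text{from}\qquad \mathrm{OPT}<(7/8+\varepsilon)|L| .$$
*Under PIH, no algorithm distinguishes these cases in FPT time with parameter $k$.*

*Proof.* We reduce from Proposition 1 with $\delta=\varepsilon$. Let $\lambda=\sum_j|\Sigma_j|$ and $b=\lceil\log_2\lambda\rceil$. Identify every alphabet with a subset of $\mathbb F_2^b$.

**Construction.** There is one star $S_j$ for each vertex $j$ of the Label Cover instance. For each $\alpha\in\Sigma_j$ there is a *label agent* $(j,\alpha)$.

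A *gadget* is a triple $\theta=(e,\varphi,t)$, where $e=(i,j)$ is an edge, $\varphi:\mathbb F_2^b\to\mathbb F_2$ is an affine function, and $t\in[\lceil\lambda/\varepsilon\rceil]$. It contributes a leaf $x_\theta$ to $S_i$, a leaf $y_\theta$ to $S_j$, and a *gadget agent* $a_\theta$. The following values are $1$, and all others are $0$.

- Agent $a_\theta$ values $x_\theta$ and $y_\theta$.
- Agent $(i,\alpha)$ values $x_\theta$ if $\varphi(\pi_e(\alpha))=1$.
- Agent $(j,\beta)$ values $y_\theta$ if $\varphi(\beta)=0$.

Let $\Gamma$ be the number of gadgets. Then $|L|=2\Gamma$ and $\lambda\le\varepsilon\Gamma$. There are $2^{b+1}\le4\lambda$ affine functions, so the construction takes polynomial time. Giving the centers to label agents and one valued leaf to each gadget agent shows that $\mathrm{OPT}\ge\Gamma$. Hence $k\le\lambda\le\varepsilon\,\mathrm{OPT}$.

**Completeness.** Suppose that $\ell$ satisfies every edge. Give $c_j$ to $(j,\ell(j))$. In each gadget $\theta$, exactly one of the two leaves is valued by the owner of its center. She keeps that leaf, and $a_\theta$ receives the other. The welfare is $2\Gamma$, which is optimal because only leaves have value.

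**Soundness.** Suppose that the value is at most $\varepsilon$, and consider any allocation. If $c_j$ belongs to an agent $(j,\alpha)$, set $\ell(j)=\alpha$. Otherwise choose $\ell(j)\in\Sigma_j$ arbitrarily. Call the agents $(j,\ell(j))$ *selected*.

An unselected agent $(j,\alpha)$ values only leaves of $S_j$ and does not own $c_j$. Her utility is therefore at most $1$. Together these agents contribute at most $\lambda$.

The selected agents and the gadget agents obtain at most $2$ from the two leaves of a gadget $\theta=(e,\varphi,t)$. Suppose that $e=(i,j)$ and
$$\varphi(\pi_e(\ell(i)))=0,\qquad \varphi(\ell(j))=1. \tag{1}$$
Then no selected agent values either leaf. Agent $a_\theta$ cannot hold both leaves, since they lie in different stars. So these agents obtain at most $1$ from $\theta$.

A uniformly random affine function takes independent uniform values at two distinct points. Thus (1) holds for a quarter of the gadgets of every edge that $\ell$ violates. The welfare is at most
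$$2\Gamma-\frac{(1-\varepsilon)\Gamma}{4}+\lambda\le\Bigl(\frac78+\frac{5\varepsilon}{8}\Bigr)2\Gamma .$$
The number of stars equals the number of Label Cover vertices, so both claims follow. ∎

**Corollary 1.** *For every $\varepsilon>0$, a $(7/8+\varepsilon)$-approximation is NP-hard on trees of diameter at most four with binary valuations.*

*Proof.* Join all centers to a new vertex that nobody values. Completeness is preserved. In the soundness argument, a gadget agent can now hold both of her leaves, but only if she owns the new vertex. The bound increases by at most $1\le\varepsilon\Gamma/2$, so it stays below $(7/8+\varepsilon)2\Gamma$. ∎

## 4 Parameterization by Number of Components

We now show that Theorem 1 cannot be strengthened to a smaller ratio in the FPT setting. In Sections 4.1 and 4.2 we fix $B\subseteq N$ and write $W=W_B$.

### 4.1 An Exchange Inequality

The first lemma is the classical fact that vertices on one side of an assignment problem are substitutes [21].

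**Lemma 1.** *For all $p,p'\in\mathbb R^V_{\ge0}$, we have $W(p\vee p')+W(p\wedge p')\le W(p)+W(p')$.*

*Proof.* By duality for bipartite matching,
$$W(p)=\min\Bigl\{\sum_{a\in B}y_a+\sum_{v\in V}z_v:\ y\ge0,\ z\ge p,\ y_a+z_v\ge u_a(v)\ \ \forall a\in B,\ v\in L\Bigr\}.$$
Let $(y,z)$ and $(y',z')$ be optimal for $p$ and $p'$. Then $(y\wedge y',z\vee z')$ is feasible for $p\vee p'$, and $(y\vee y',z\wedge z')$ is feasible for $p\wedge p'$. Their costs add up to $W(p)+W(p')$. ∎

For a pair $(p',M)$, the *contribution* of a vertex $v$ is $w_v=u_a(v)$ if $(a,v)\in M$, and $w_v=p'_v$ if $v$ is not covered by $M$. Thus $\sum_vw_v=\operatorname{val}(p',M)$.

**Lemma 2.** *Let $p,p'\in\mathbb R^V_{\ge0}$ and let $V_1,\dots,V_t$ partition $V$. Let $p^{[i]}$ agree with $p'$ on $V_i$ and with $p$ elsewhere. Let $M$ be a matching between $B$ and $L$, let $H$ be the set of leaves it covers, and let $w$ be the contributions for $(p',M)$. Then*
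$$2W(p)+\sum_{i=1}^t\bigl(W(p^{[i]})-W(p)\bigr)\ \ge\ \sum_{v\in H}\bigl(w_v+\max\{p_v,w_v\}\bigr)+\sum_{v\notin H}(w_v+p_v).$$

*Proof.* Write $p\vee p^{[i]}=p+d_i^+$ and $p\wedge p^{[i]}=p-d_i^-$. The vectors $d_i^\pm$ are nonnegative and supported on $V_i$. Lemma 1 gives
$$W(p^{[i]})-W(p)\ge\bigl(W(p+d_i^+)-W(p)\bigr)+\bigl(W(p-d_i^-)-W(p)\bigr).$$

If $d,d'\ge0$ have disjoint supports, then $p+d$ and $p+d'$ have maximum $p+d+d'$ and minimum $p$. Repeated use of Lemma 1 therefore yields
$$\sum_i\bigl(W(p+d_i^+)-W(p)\bigr)\ge W(p\vee p')-W(p).$$
In the same way,
$$\sum_i\bigl(W(p-d_i^-)-W(p)\bigr)\ge W(p\wedge p')-W(p).$$
So the left side of the lemma is at least $W(p\vee p')+W(p\wedge p')$.

Evaluate $p\vee p'$ on $M$ after deleting the edges at leaves with $p_v>w_v$. Evaluate $p\wedge p'$ on $M$ itself. This gives
$$W(p\vee p')\ge\sum_{v\in V}\max\{p_v,w_v\},\qquad W(p\wedge p')\ge\sum_{v\in H}w_v+\sum_{v\notin H}\min\{p_v,w_v\}.$$
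Adding these two bounds proves the lemma. ∎

### 4.2 The Potential

Fix an integer $q\ge1$. For $z\in\mathbb R^q_{\ge0}$ with sorted entries $z_{(1)}\ge\dots\ge z_{(q)}$, define
$$R(z)=\sum_{i=1}^q\frac{q+1-i}{q+1}\,z_{(i)} .$$
If $\mu(\tau)$ denotes the number of entries of $z$ larger than $\tau$, then
$$R(z)=\int_0^\infty\sum_{i=1}^{\mu(\tau)}\frac{q+1-i}{q+1}\,d\tau. \tag{2}$$
In particular, raising one entry by $x$ raises $R$ by an amount between $0$ and $x$.

Let $z^{r\leftarrow y}$ be $z$ with its $r$-th entry replaced by $y$. Put
$$D(z,y)=\sum_{r=1}^q\bigl(R(z^{r\leftarrow y})-R(z)\bigr).$$

**Lemma 3.** *Let $C_q=2q-(q+1)/4$. For all $z\in\mathbb R^q_{\ge0}$ and all reals $w,y\ge0$:*

*(a) $\sum_r\bigl(w+\max\{z_r,w\}\bigr)+D(z,y)\ge C_q\,w$;*

*(b) $\sum_r(w+z_r)+D(z,w)\ge C_q\,w$.*

*Proof.* Write each left side as an integral over $\tau\ge0$, using (2) and $x=\int_0^\infty\mathbf 1[x>\tau]\,d\tau$. It suffices to show that the integrand is at least $C_q$ for $\tau<w$ and nonnegative for $\tau\ge w$.

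Fix $\tau$ and write $\mu=\mu(\tau)$. If $y>\tau$, then $q-\mu$ of the replacements raise the count to $\mu+1$. If $y\le\tau$, then $\mu$ of them lower it to $\mu-1$. So the integrand of $D(z,y)$ is
$$\frac{(q-\mu)^2}{q+1}\quad\text{if }y>\tau,\qquad\qquad-\frac{\mu(q+1-\mu)}{q+1}\quad\text{if }y\le\tau .$$

For $\tau\ge w$, the sum over $r$ contributes $\mu$ in both (a) and (b), while $D$ contributes at least $-\mu$. The integrand is thus nonnegative.

For $\tau<w$, the integrand in (a) is at least
$$2q-\frac{\mu(q+1-\mu)}{q+1},$$
and the integrand in (b) equals
$$q+\mu+\frac{(q-\mu)^2}{q+1}=2q-\frac{(q-\mu)(\mu+1)}{q+1}.$$
In each case the subtracted numerator is a product of two numbers with sum $q+1$. It is at most $(q+1)^2/4$, so both integrands are at least $C_q$. ∎

A *state* is a tuple $(\sigma^1,\dots,\sigma^q)$ of owner maps. Write $p^r=p^{\sigma^r}$ and $z_v=(p^1_v,\dots,p^q_v)$. The *potential* of the state is
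$$\Phi=\sum_{r=1}^qW(p^r)+\sum_{v\in V}R(z_v).$$
It can be computed with $q$ matchings, and $0\le\Phi\le2qmU$.

The next lemma compares a state that is hard to improve with an arbitrary solution. The sets $Z_r$ in it are needed only in Section 5.

**Lemma 4.** *Let $\sigma^*$ be an owner map, put $p^*=p^{\sigma^*}$, and let $M$ be a matching between $B$ and $L$. Suppose that the contributions $w$ for $(p^*,M)$ satisfy $w\ge p^*$. For $Q\subseteq[k]$, put $\omega(Q)=\sum_{j\in Q}\sum_{v\in S_j}w_v$.*

*Consider a state whose maps all agree with $\sigma^*$ on a set $J\subseteq[k]$, and let $\eta\ge0$. Suppose that for each $r$ there are a set $Z_r\subseteq[k]$ and a partition of $[k]$ into blocks with the following property. For every block $Q$, changing $\sigma^r$ to $\sigma^*$ on $Q\setminus Z_r$ and to $\bot$ on $Q\cap Z_r$ gives an owner map and raises $\Phi$ by at most $\eta$. Then*
$$\max_rW(p^r)\ \ge\ \omega([k])-\frac{q+1}{8q}\,\omega([k]\setminus J)-\max_r\omega(Z_r)-\frac{k\eta}{2}.$$

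*Proof.* Fix $r$, and let $\tilde p$ be $p^*$ with its entries on the stars of $Z_r$ set to zero. Let $p^{r,Q}$ agree with $\tilde p$ on the stars of block $Q$ and with $p^r$ elsewhere. There are at most $k$ blocks, and they affect disjoint sets of vertices. Summing over them gives
$$\sum_Q\bigl(W(p^{r,Q})-W(p^r)\bigr)+\sum_v\bigl(R(z_v^{r\leftarrow\tilde p_v})-R(z_v)\bigr)\le k\eta .$$

Let $H$ be the set of leaves covered by $M$, and apply Lemma 2 with $p=p^r$ and $p'=\tilde p$. Passing from $\tilde p$ to $p^*$ affects only vertices $v$ in the stars of $Z_r$. For such a vertex, it raises the term in Lemma 2 by at most $w_v$, and it raises the term involving $R$ by at most $p^*_v\le w_v$. Therefore
$$\begin{aligned}
2W(p^r)+2\omega(Z_r)+k\eta\ \ge\ &\sum_{v\in H}\bigl(w_v+\max\{p^r_v,w_v\}\bigr)+\sum_{v\notin H}(w_v+p^r_v)\\
&+\sum_v\bigl(R(z_v^{r\leftarrow p^*_v})-R(z_v)\bigr).
\end{aligned}$$

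Sum this over $r$ and collect the terms of each vertex on the right. A vertex $v\in H$ contributes at least $C_qw_v$ by Lemma 3(a). A vertex $v\notin H$ has $p^*_v=w_v$, so it contributes at least $C_qw_v$ by Lemma 3(b).

If $v$ lies in a star of $J$, then every entry of $z_v$ equals $p^*_v$. In that case $D(z_v,p^*_v)=0$ and $v$ contributes $2qw_v$. Dividing by $2q$ proves the claim. ∎

If $(\sigma^*,M^*)$ is an optimal allocation, its contributions satisfy $w\ge p^*$. Otherwise some matched leaf could be returned to the owner of its center with a gain in welfare.

### 4.3 An FPT Algorithm for Collections of Stars

**Theorem 2.** *For a collection of $k$ stars and an integer $0\le g<k$, an allocation of welfare at least*
$$\Bigl(\frac78+\frac{g}{8k}\Bigr)\mathrm{OPT}$$
*can be computed deterministically in time $2^{O(k\log k)}\,n^g\,|I|^{O(1)}$. In particular, there is a $7/8$-approximation in FPT time.*

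*Proof.* Set $q=3k$, $K=48k^2$ and $\eta=U/(12k^2)$.

**Color coding.** Take a universal family of $O(n^2)$ functions $h:N\to[K]$, so that any two distinct agents collide under at most a $1/K$ fraction of the functions [8]. We enumerate:

- a function $h$ from the family;
- distinct colors $\beta_1,\dots,\beta_k\in[K]$;
- a set $J\subseteq[k]$ of size $g+1$, and an agent $a_j\in h^{-1}(\beta_j)$ for each $j\in J$.

Put $N_j=\{a_j\}$ for $j\in J$ and $N_j=h^{-1}(\beta_j)$ for $j\notin J$. Discard the choice if some $N_j$ is empty. Let $B$ consist of the agents whose color is none of $\beta_1,\dots,\beta_k$. The sets $N_1,\dots,N_k,B$ are pairwise disjoint.

**Local search.** Start from any state with $\sigma^r(j)\in N_j$ for all $r$ and $j$. While replacing a single entry $\sigma^r(j)$ by an agent of $N_j$ raises $\Phi$ by more than $\eta$, make that replacement. At the end, each $\sigma^r$ together with an optimal matching from $B$ is an allocation of welfare $W_B(p^r)$. We return the best allocation found over all choices.

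**Welfare.** Let $(\sigma^*,M^*)$ be an optimal allocation, and choose $h$ uniformly from the family. Two center owners collide with probability at most $\binom k2/K<1/2$.

Let $X$ be the total utility of the agents of $M^*$ who collide with some center owner. Then $\mathbb E X\le(k/K)\mathrm{OPT}$. By Markov's inequality, $X>\mathrm{OPT}/(24k)$ has probability at most $1/2$. Hence some $h$ is injective on the center owners and has $X\le\mathrm{OPT}/(24k)$.

Consider the run with this $h$, with $\beta_j=h(\sigma^*(j))$, with $J$ the $g+1$ stars that contribute most to $\mathrm{OPT}$, and with $a_j=\sigma^*(j)$. Obtain $M$ from $M^*$ by deleting the edges of agents outside $B$. A deletion lowers the contribution of its leaf $v$ to $p^*_v\ge0$. So the contributions for $(p^*,M)$ satisfy $w\ge p^*$, and
$$\omega([k])\ge\Bigl(1-\frac1{24k}\Bigr)\mathrm{OPT},\qquad\omega([k]\setminus J)\le\Bigl(1-\frac{g+1}{k}\Bigr)\mathrm{OPT}.$$

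Since $\sigma^*(j)\in N_j$ for all $j$, Lemma 4 applies to the final state with singleton blocks and $Z_r=\emptyset$. We have $(q+1)/(8q)=1/8+1/(24k)$ and $k\eta/2\le\mathrm{OPT}/(24k)$. Thus
$$\frac{\max_rW_B(p^r)}{\mathrm{OPT}}\ \ge\ 1-\frac18\Bigl(1-\frac{g+1}{k}\Bigr)-\frac{3}{24k}\ =\ \frac78+\frac{g}{8k}.$$

**Running Time.** We enumerate $O(n^2)\cdot K^k\cdot2^k\cdot n^{g+1}$ choices. Each run makes at most $2qmU/\eta=72k^3m$ replacements, and each replacement is found in polynomial time. ∎

Theorems 1 and 2 together give the threshold.

**Corollary 2.** *Assume PIH, and fix $\rho\in(0,1]$. Connected Utilitarian Graph Welfare on collections of stars has a $\rho$-approximation that is FPT in the number of stars if and only if $\rho\le7/8$.*

## 5 Polynomial Time with Small Items

Color coding served two purposes above. It kept the owners of different centers distinct, and it kept them out of the matching. Longer exchanges can serve the first purpose. Giving up the second costs at most one item per star.

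**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm computes, for any collection of $k$ stars, an allocation of welfare at least $(7/8-\varepsilon)\mathrm{OPT}-kU$.*

*Proof.* Set $B=N$, $q=s=\lceil2/\varepsilon\rceil$ and $\eta=\varepsilon U/(2k)$.

**Local search.** Start with all entries of the state equal to $\bot$. A move replaces one $\sigma^r$ by an owner map that differs from it on at most $3s$ stars. Make moves as long as one of them raises $\Phi$ by more than $\eta$.

At the end, choose $r$ maximizing $W_N(p^r)$ and a matching attaining this value. Extend $\sigma^r$ to a complete owner map, which is possible because $n\ge k$. Then delete the at most $k$ matching edges at center owners. The result is an allocation of welfare at least $W_N(p^r)-kU$.

**Blocks.** Let $(\sigma^*,M^*)$ be an optimal allocation, and define $\omega$ from it as in Lemma 4. For each $r$, form a digraph on $[k]$ with an arc $j\to j'$ whenever $j\ne j'$ and $\sigma^*(j)=\sigma^r(j')$. All in-degrees and out-degrees are at most one, so the components are paths and cycles.

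Split each component into consecutive segments of $s$ vertices and one remainder of fewer than $s$ vertices. From every full segment, put a vertex $j$ of least $\omega(\{j\})$ into $Z_r$. Then $\omega(Z_r)\le\mathrm{OPT}/s$.

Delete the arcs leaving $Z_r$, and take the resulting components as blocks. A block meets at most two full segments and one remainder, so it has at most $3s$ vertices.

Change $\sigma^r$ on a block $Q$ as in Lemma 4. Suppose that some $j\in Q\setminus Z_r$ receives an agent who is also used at some $j'\notin Q$. Then $j\to j'$ is an arc that was not deleted, so $j'\in Q$, a contradiction. The change therefore gives an owner map. It is one of the permitted moves, so in the final state it raises $\Phi$ by at most $\eta$.

**Welfare.** Lemma 4 with $M=M^*$ and $J=\emptyset$ gives
$$\max_rW_N(p^r)\ge\Bigl(\frac78-\frac1{8q}-\frac1s-\frac\varepsilon4\Bigr)\mathrm{OPT}\ge\Bigl(\frac78-\varepsilon\Bigr)\mathrm{OPT}.$$

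**Running Time.** Every state has at most $q\,(k(n+1))^{3s}$ moves, and at most $2qmU/\eta=4qkm/\varepsilon$ moves are made. ∎

**Corollary 3.** *Fix $\varepsilon\in(0,1/8)$. On collections of $k$ stars with $kU\le\varepsilon\,\mathrm{OPT}$, the ratio $7/8-2\varepsilon$ is achievable in polynomial time, whereas achieving $7/8+\varepsilon$ is NP-hard.*
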